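\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Neurons on a Complete Graph with a Nonincreasing Influence Function: One Merger Can Make the Period Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ identical neurons on a complete graph. Each potential grows linearly up to a threshold, where the neuron emits a spike and is reset. A spike moves the potential $x$ of any other neuron to $x+f(x)$, and simultaneous spikes act one after another. We assume that $f(1)=0$, that $f$ is nonincreasing and that $x+f(x)$ is nondecreasing. Pirogov, Rybko, Pervushin and Petrova obtained convergence to a stationary state under strict forms of these assumptions. We find what remains without strictness. Every trajectory approaches a periodic one, with a period of fewer than $2^N$ rotations. If all potentials stay distinct, the period is at most $N-1$, and this value occurs. If just two neurons merge, then for a suitable piecewise linear $f$, depending on $N$, the period is $2^{N-o(N)}$ on an open set of initial states. Exponential periods also occur with infinitely smooth $f$.
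\end{abstract}

\section{Introduction}

We work with the neuron net of Pirogov, Rybko, Pervushin and Petrova \cite{PRPP}. There are $N\ge2$ neurons, whose potentials $x\in[0,1]$ grow at rate $1$. A neuron that reaches $1$ fires, and its spike replaces the potential $x$ of every other neuron by $W(x)=x+f(x)$. A neuron brought to $1$ in this way fires at the same moment. Simultaneous spikes are applied one after another, and then all the neurons that have fired are placed at $0$.

A \emph{cluster} is a maximal set of neurons with equal potentials. Clusters never split. They can \emph{merge}, either by firing together or by meeting on an interval where $W$ is constant.

We call the influence function $f$ \emph{admissible} if
\begin{equation}\label{adm}
f(1)=0,\qquad 0\le f(x)-f(x')\le x'-x\quad\text{for }0\le x\le x'\le1 .
\end{equation}
As in \cite{PRPP}, put $y=1-x$ and $V(y)=y-f(1-y)$. The variable $y$ decreases at rate $1$, jumps to $V(y)$ at a spike, and is reset from $0$ to $1$. Condition \eqref{adm} says that $V(0)=0$ and that $V$ is nondecreasing and $1$-Lipschitz.

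Two kinds of admissible functions are treated in \cite{PRPP}. For the trapezoid $f(x)=\min(h,1-x)$, every trajectory ends in a state of equal clusters which repeats after each rotation \cite[Theorem 3.1]{PRPP}. For functions with $f(1)=0$, bounded $f''$ and
\begin{equation}\label{strict}
-1+\varepsilon<f'<-\varepsilon ,
\end{equation}
configurations of distinct potentials converge to a unique stationary state \cite[Theorem 4.1]{PRPP}. Our question is how far these conclusions extend to the whole class \eqref{adm}.

Fix a neuron, and let $X(r)$ be the vector of all potentials just after its $r$-th firing. If $X(r)$ is asymptotic to a periodic sequence of minimal period $P$, we call $P$ the \emph{limit period}. In both theorems just quoted $P=1$. For admissible $f$ we prove the following.
\begin{itemize}
\item[1)] The limit period always exists and is at most $\binom{N}{\lfloor N/2\rfloor}$. It equals $1$ if either $f$ or $W$ is strictly monotone (Theorem~\ref{th1}).
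\item[2)] If the final clusters have equal sizes, in particular if the potentials stay distinct, then $P\le N-1$. This bound is attained (Theorem~\ref{th2} and Example~\ref{ex}).
\item[3)] For large $N$ there are a piecewise linear $f$ and an open set of initial states for which only two neurons ever merge and $P=2^{N-o(N)}$. With $f\in C^\infty$ one can have $P\ge2^{\lfloor(N-3)/6\rfloor}$ (Theorem~\ref{th3}).
\end{itemize}
Thus the base $2$ in the general upper bound is exact, and the linear bound does not survive a single merger. The functions in 3) depend on $N$, but they can be taken uniformly as close as we wish to any linear admissible function satisfying \eqref{strict}.

The rigorous study of such nets goes back to Mirollo and Strogatz \cite{MS}. For strictly decreasing responses, under an additional curvature assumption, Mauroy and Sepulchre proved convergence to a phase-locked state by a contraction argument \cite{MaS,MSS}. Linear oscillators with constant pulses are studied in \cite{B,OK}. The upper bound in 1) follows from nonlinear Perron--Frobenius theory \cite{GG,LS,Nu,Si}, once the dynamics is written in suitable coordinates. Long cycles are well known for general monotone networks, where each node has its own update rule. In particular, the counter on a circular tape used in Section~4 is adapted from Enciso and Just \cite{EJ}. The main new steps are Lemma~\ref{l1}, which rules out long cycles for equal clusters, and Lemma~\ref{l2}, which shows that after one merger a single function $f$ can give every ordered pair of the remaining neurons its own rule.

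\section{Discrete time dynamical system and periodic points}

From now on $f$ is admissible. We extend $V$ continuously to $\R$ with slope $1/2$ outside $[0,1]$, and write $V^m$ for its $m$-th iterate.

A trajectory has at most $N-1$ mergers. After the last one there are $k$ clusters, which we call \emph{final}. Since $V$ is monotone, they fire one at a time in a fixed cyclic order. Number them in this order, and let $m_1,\dots,m_k$ be their sizes.

If a cluster has coordinate $y$ at time $t$, we call $D=t+y$ its \emph{deadline}. Deadlines are constant between firings. Cluster $j$ fires at time $D_j$, and its firing acts on $D\in\R^k$ by the map
\begin{equation}\label{E}
(E_jD)_j=D_j+1,\qquad (E_jD)_i=D_j+V^{m_j}(D_i-D_j)\quad(i\ne j).
\end{equation}
One rotation is the map $\Phi=E_k\circ\dots\circ E_1$.

A map is called \emph{topical} if it preserves the coordinatewise order and commutes with adding the same constant to all coordinates. Such a map does not increase distances in the $l_\infty$ norm. Put $\osc u=\max_i u_i-\min_i u_i$. We use two known facts about a topical map $\Phi:\R^k\to\R^k$.
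\begin{itemize}
\item[(A)] If $\osc$ is bounded on some orbit, then $\Phi(v)=v+\tau$ for some $v\in\R^k$ and $\tau\in\R$ \cite[Theorem 9]{GG}.
\item[(B)] Every bounded orbit converges to a periodic orbit \cite{Nu,Si}, and the minimal period of a periodic orbit is at most $\binom{k}{\lfloor k/2\rfloor}$ \cite{LS}.
\end{itemize}

\begin{theorem}\label{th1}
Let $f$ be admissible, and consider a trajectory with $k$ final clusters.
\begin{itemize}
\item[\rm 1)] The limit period $P$ exists, does not depend on the chosen neuron, and satisfies $P\le\binom{k}{\lfloor k/2\rfloor}$.
\item[\rm 2)] If $f$ is strictly decreasing, or if $W$ is strictly increasing, then $P=1$.
\end{itemize}
\end{theorem}

\begin{proof}
The case $k=1$ is trivial, so let $k\ge2$.

1) The function $V^m$ is nondecreasing and $1$-Lipschitz. Hence $t+V^m(\sigma-t)$ is nondecreasing in both $\sigma$ and $t$, and the maps $E_j$ and $\Phi$ are topical. Along the trajectory $\osc D\le1$. By (A), the topical map $\Phi-\tau$ has a fixed point for some $\tau$, so all its orbits are bounded. By (B), $\Phi^r(D)-r\tau$ converges to a periodic orbit of minimal period $P\le\binom{k}{\lfloor k/2\rfloor}$.

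Just after cluster $k$ fires we have $y_i=1+D_i-D_k$. So the configuration is the same thing as $D$ modulo constants. Two distinct points of a periodic orbit of a topical map cannot differ by a constant, since the orbit would then be unbounded. Therefore $P$ is the limit period. Choosing another neuron permutes the factors of $\Phi$ cyclically and gives the same period.

2) Continue the limiting periodic motion to all times, and let $t_n$, $n\in\Z$, be its successive firing times. Then $t_{n+kP}=t_n+P\tau$. Write $V_n=V^m$, where $m$ is the size of the cluster firing at $t_n$. Following the deadline of one cluster from its reset to its next firing, we get
\begin{equation}\label{rec}
\begin{aligned}
\sigma_n^k&=t_{n-k}+1,\\
\sigma_n^d&=t_{n-d}+V_{n-d}(\sigma_n^{d+1}-t_{n-d}),\qquad d=k-1,\dots,1,\\
t_n&=\sigma_n^1 .
\end{aligned}
\end{equation}
The sequence $g_n=t_{n+k}-t_n$ is periodic and has mean $\tau$ on each residue class modulo $k$. Let $\mu$ be its maximum, and take $n$ with $g_n=\mu$. Since $V_{n+k}=V_n$, monotonicity gives $\sigma_{n+k}^d-\sigma_n^d\le\mu$ for all $d$. Equality holds for $d=1$.

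If $W$ is strictly increasing, then $t+V^m(\sigma-t)$ is strictly increasing in $\sigma$. Equality then passes from $d$ to $d+1$, and we obtain $g_{n-k}=\mu$. If $f$ is strictly decreasing, the same expression is strictly increasing in $t$, and the step $d=1$ gives $g_{n-1}=\mu$.

In both cases, by repetition, $g=\mu$ on a whole residue class. Hence $\mu=\tau$ and $g\equiv\tau$. By \eqref{rec} all deadlines advance by $\tau$ in one rotation, so $P=1$.
\end{proof}

\section{Dynamics of equal clusters}

When the final clusters have equal sizes, the recursion \eqref{rec} does not depend on $n$. This symmetry reduces the exponential bound to a linear one.

\begin{theorem}\label{th2}
Let $f$ be admissible, and suppose that the $k$ final clusters of a trajectory have equal sizes. Then the sequence of intervals between successive firing times is asymptotic to a periodic sequence of minimal period $d\le k$. The limit period is $P=d/\gcd(d,k)$, and in particular $P\le N-1$.
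\end{theorem}

The proof removes the steps of \eqref{rec} one at a time by means of the next lemma. Its proof is a discrete analogue of comparison with cones \cite{CEG}.

\begin{lemma}\label{l1}
Let $S$ be a topical map on the set of periodic sequences $(\xi_n)_{n\in\Z}$ which commutes with the shift of the index. Let $\varphi:\R\to\R$ be nondecreasing and $1$-Lipschitz, with $\varphi(0)=0$, and let $d\ge1$. Suppose that a periodic sequence $\xi$ satisfies
\[
\xi_n=\xi_{n-d}+\varphi\bigl((S\xi)_n-\xi_{n-d}\bigr)\qquad\text{for all }n .
\]
Then either $S\xi=\xi$, or $\xi_n=\xi_{n-d}$ for all $n$.
\end{lemma}

\begin{proof}
Put $u_n=(S\xi)_n-\xi_{n-d}$ and
\[
z_n=\xi_n-\xi_{n-d}=\varphi(u_n),\qquad w_n=(S\xi)_n-\xi_n=u_n-\varphi(u_n).
\]
Both $z_n$ and $w_n$ are nondecreasing functions of $u_n$ which vanish at $0$.

Suppose that $S\xi\ne\xi$. The hypotheses are preserved if we replace $\xi$, $S$, $\varphi$ by $-\xi$, $-S(-\,\cdot)$, $-\varphi(-\,\cdot)$. So we may assume that some $w_n$ is positive. Let
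\[
\theta=\min\{z_n:\ w_n>0\}\ge0 .
\]
By this definition and by monotonicity,
\begin{equation}\label{imp}
w_n>0\ \Longrightarrow\ z_n\ge\theta,\qquad\qquad z_n>\theta\ \Longrightarrow\ w_n>0 .
\end{equation}
For $n\in\Z$ and $l\ge0$ define
\[
H(n,l)=\xi_n-\xi_{n-ld}-l\theta=\sum_{i=0}^{l-1}(z_{n-id}-\theta).
\]
Since $\xi$ is periodic and $\theta\ge0$, this function attains its maximum $H^*\ge0$.

There is a maximizing pair $(n,l)$ with $w_n>0$. Indeed, if $H^*=0$, take $l=0$ and any $n$ with $w_n>0$. If $H^*>0$, take a maximizing pair with the least $l$. Then $z_n-\theta=H(n,l)-H(n-d,l-1)>0$, and \eqref{imp} applies.

Let $(n,l)$ be any maximizing pair with $w_n>0$. We have $\xi_i\le\xi_{i-ld}+H^*+l\theta$ for all $i$, with equality at $i=n$. Applying $S$ to this inequality between sequences gives
\[
(S\xi)_n-(S\xi)_{n-ld}\le H^*+l\theta=\xi_n-\xi_{n-ld}.
\]
This means that $w_{n-ld}\ge w_n>0$. By \eqref{imp}, $z_{n-ld}\ge\theta$, so $(n,l+1)$ is a maximizing pair too.

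Consequently $H(n,l)=H^*$ for all large $l$. Taking for $l$ a positive multiple of the period of $\xi$, we get $H^*=-l\theta$. Hence $H^*=\theta=0$. Now $z_i=H(i,1)\le0$ for all $i$, while the sum of the $z_i$ over a period is zero. Thus $z\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Again let $k\ge2$. All the functions $V_n$ in \eqref{rec} are equal to one function $U$. We first find a solution with equal intervals. For $\Delta\ge0$ put
\begin{equation}\label{Y}
Y_{k-1}=1-\Delta,\qquad Y_{d-1}=U(Y_d)-\Delta\quad(d=k-1,\dots,1).
\end{equation}
The number $Y_0$ depends continuously on $\Delta$, is nonnegative for $\Delta=0$, and tends to $-\infty$ as $\Delta\to\infty$. Choose $\Delta$ with $Y_0=0$. Then the sequence $n\Delta$ satisfies \eqref{rec}, and $Y_d$ is the argument of $U$ at step $d$.

Let $t_n$ be the firing times of the limiting motion, and put $\xi_n=t_n-n\Delta$. The recursion is topical, so $|\xi_n|\le\max_{1\le d\le k}|\xi_{n-d}|$ and $\xi_n$ is bounded for $n\ge0$. Since $\xi_{n+kP}-\xi_n$ is constant, $\xi$ is periodic.

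Put $\varphi_d(u)=U(Y_d+u)-U(Y_d)$. Subtracting the two solutions of \eqref{rec}, we find that $\xi=S_1\xi$, where
\[
(S_k\xi)_n=\xi_{n-k},\qquad (S_d\xi)_n=\xi_{n-d}+\varphi_d\bigl((S_{d+1}\xi)_n-\xi_{n-d}\bigr).
\]
Each $S_d$ is topical and commutes with the shift. If $\xi=S_d\xi$ with $d<k$, Lemma~\ref{l1} shows that either $\xi$ has period $d$ or $\xi=S_{d+1}\xi$. The last equation, $\xi=S_k\xi$, says that $\xi$ has period $k$. So the intervals $t_{n+1}-t_n$ have a minimal period $d\le k$.

The configuration after a firing is determined by the preceding $k-1$ intervals, and it determines all later intervals. Hence $P$ is the least positive integer for which $d$ divides $kP$. This gives $P=d/\gcd(d,k)$, which is $1$ if $d=k$ and at most $k-1$ otherwise.
\end{proof}

\begin{example}\label{ex}
Every $d\in\{1,\dots,N\}$ occurs for $N$ distinct potentials. Start from the linear function $V(y)=ay$, $0<a<1$, of \cite[Example 2.2]{PRPP}. For $k=N$ the solution of \eqref{Y} is
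\begin{equation}\label{lin}
\Delta=\bigl(1+a^{-1}+\dots+a^{-(N-1)}\bigr)^{-1},\qquad Y_j=\Delta\,(a^{-1}+\dots+a^{-j}).
\end{equation}
Keep the values of $V$ at $0,Y_1,\dots,Y_{N-1},1$. On short intervals around the points $Y_j$ give $V$ slope $1$, except that around $Y_d$ (if $d<N$) give it slope $0$. Join these pieces linearly. The joining slopes are close to $a$, so $f$ is admissible.

For small deviations the recursion becomes $\xi_n=\xi_{n-d}$. Any small sequence of minimal period $d$ therefore gives a trajectory without mergers. For $d=N-1$ we obtain $P=N-1$.
\end{example}

\begin{remark}
We let a cluster of size $m$ act by $V^m$, in agreement with the verbal description of the model in \cite{PRPP} and with Section~3 there. If instead a cluster emits one spike whatever its size, then \eqref{rec} is always independent of $n$. In that variant the conclusion of Theorem~\ref{th2} holds for every trajectory.
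\end{remark}

\section{Case of unequal clusters: lower bounds for the period}

We turn to the smallest departure from equal sizes: one pair and $N-2$ single neurons.

\begin{theorem}\label{th3}
There are absolute constants $C$ and $N_0$ with the following property. Let $N\ge N_0$, $0<a<1$ and $\gamma>0$. Then there are an admissible function $f$ with
\begin{equation}\label{close}
|f(x)-(1-a)(1-x)|\le\gamma(1-x),\qquad 0\le x\le1,
\end{equation}
and a nonempty open set of initial configurations with distinct potentials, such that on each of these trajectories two neurons merge at the first spike and no other merger occurs. The function and the set can be chosen to satisfy either one of the following statements.
\begin{itemize}
\item[\rm 1)] The function $f$ is piecewise linear, and on the whole set
\[
\log_2P\ge N-C\,\frac{N\log\log N}{\log N}.
\]
\item[\rm 2)] The function $f$ is of class $C^\infty$, and on the whole set $P\ge2^{\lfloor(N-3)/6\rfloor}$.
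\end{itemize}
\end{theorem}

For small $\gamma$, the function in 2) meets all the conditions of \cite[Theorem 4.1]{PRPP}, except that \eqref{strict} is weakened to $-1\le f'\le0$. By Theorem~\ref{th1}, weakening only one of the two inequalities would leave $P=1$.

The proof uses an auxiliary system. A \emph{register net} consists of real registers $s_1,\dots,s_M$ and, for each ordered pair $i\ne j$, a nondecreasing, $1$-Lipschitz, piecewise linear function $\varphi_{ij}:\R\to\R$. We do not require $\varphi_{ij}(0)=0$. In one \emph{round} the registers $j=1,\dots,M$ take turns. At the turn of $j$, every other register is updated by
\begin{equation}\label{reg}
s_i\ \longleftarrow\ s_j+\varphi_{ij}(s_i-s_j).
\end{equation}
Each turn is a topical map, and so is the map $\Psi$ of a whole round. With $\varphi_{ij}(u)=u$, register $i$ ignores $j$. With $\varphi_{ij}=0$, it copies $j$. With $\varphi_{ij}(u)=\min(u,0)$ or $\max(u,0)$, it takes the minimum or the maximum of $s_i$ and $s_j$.

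\begin{lemma}\label{l2}
Let a register net with $M=N-2\ge1$ registers have a periodic point $s^*$ of minimal period $P_0$. For any $0<a<1$ and $\gamma>0$ there are a piecewise linear admissible $f$ satisfying \eqref{close} and a nonempty open set of configurations with distinct potentials, on which two neurons merge at the first spike, no other merger occurs, and the limit period is a multiple of $P_0$.

If no $\varphi_{ij}$ is evaluated at one of its corners along the orbit of $s^*$, then $f$ can be taken of class $C^\infty$ instead.
\end{lemma}

\begin{proof}
We first build a motion of period one rotation in which $V$ is applied at different points for different pairs of clusters. Then we insert a small copy of $\varphi_{ij}$ into the graph of $V$ at the point that belongs to the pair $(i,j)$.

\smallskip
a) \emph{Separation of the arguments.} Give the pair the number $0$ and the single neurons the numbers $1,\dots,M$. Let $\Delta_j$ be the time from the firing of cluster $j$ to the next firing. We regard $\Delta_0,\dots,\Delta_{M-1}$ as free parameters, and for $i\neq j$ in $\{0,\dots,M\}$ we define
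\begin{equation}\label{yij}
y_{ij}=\begin{cases}
\displaystyle a^{j-i-1}-\sum_{l=i}^{j-1}a^{j-1-l}\Delta_l, & i<j,\\[3mm]
\displaystyle \sum_{l=j}^{i-1}a^{j-1-l}\Delta_l, & i>j .
\end{cases}
\end{equation}
These numbers satisfy
\begin{equation}\label{chain}
y_{i,i+1}=1-\Delta_i,\qquad y_{i,j+1}=ay_{ij}-\Delta_j,\qquad ay_{i,i-1}=\Delta_{i-1}
\end{equation}
whenever both sides are defined. Put also
\[
\Delta_M=ay_{0M},\qquad p_i=ay_{iM}-\Delta_M\quad(1\le i<M),\qquad p_M=1-\Delta_M .
\]

Let $\Delta$ and $Y_j$ be given by \eqref{lin}, so that $aY_j=Y_{j-1}+\Delta$ and $aY_N=1$. If $\Delta_0=\dots=\Delta_{M-1}=\Delta$, then
\[
y_{ij}=Y_{N-j+i}\ \ (i<j),\qquad y_{ij}=Y_{i-j}\ \ (i>j),\qquad \Delta_M=\Delta+\frac{\Delta}{a},\qquad p_i=\frac{Y_i}{a}.
\]
Here $Y_i<p_i<Y_{i+1}<1$. Thus the $p_i$ differ from each other and from all the $y_{ij}$. Moreover $y_{i0}=ap_i$.

The expressions \eqref{yij} are pairwise different affine functions of the parameters, because the sign and the support of the linear part determine $(i,j)$. So we can fix parameters, arbitrarily close to $(\Delta,\dots,\Delta)$, for which all the points $y_{ij}$ and $p_i$ are distinct and lie in $(Y_1/2,1)$.

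\smallskip
b) \emph{The basic motion.} Let $V_0$ be the piecewise linear function with the nodes and values
\[
V_0(y)=ay\ \text{ for }y=0,\ Y_1/2,\ 1\text{ and }y=y_{ij};\qquad V_0(p_i)=y_{i0}.
\]
As the parameters approach $(\Delta,\dots,\Delta)$, each $p_i$ stays away from the other nodes and $y_{i0}-ap_i\to0$. We may therefore assume that all slopes of $V_0$ lie in $(0,1)$ and differ from $a$ by less than $\gamma/2$.

By \eqref{chain}, the system with $V=V_0$ has the following periodic motion with intervals $\Delta_0,\dots,\Delta_M$. After its reset, the single neuron $i$ meets the spikes of $i+1,\dots,M$ at the points $y_{i,i+1},\dots,y_{iM}$. It meets the two spikes of the pair at $p_i$ and $y_{i0}$. It then meets the spikes of $1,\dots,i-1$ at $y_{i1},\dots,y_{i,i-1}$, and fires after a further time $\Delta_{i-1}$. The pair meets the spikes of $1,\dots,M$ at $y_{01},\dots,y_{0M}$ and fires after a further time $\Delta_M$. Since $V_0$ is strictly increasing, different clusters keep a positive distance from each other, and no spike brings a cluster to $0$.

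\smallskip
c) \emph{Insertion of the register net.} Put $\varphi_{01}=0$, and let $\varphi_{0j}$ for $j\ge2$ and all the $\varphi_{i0}$ be the identity. Choose $R$ so that all register values along the orbit of $s^*$, including those inside a round, lie in $[-R+1,R-1]$. For small $\eta>0$ and $|u|\le2R$ define
\begin{equation}\label{ins}
V(y_{ij}+\eta u)=V_0(y_{ij})+\eta\varphi_{ij}(u),\qquad V(p_i+\eta u)=V_0(p_i)+\eta u .
\end{equation}
By a), these intervals are disjoint. Keep the values of $V_0$ at $0$, $Y_1/2$ and $1$, and fill the gaps linearly. As $\eta\to0$, the slopes in the gaps tend to slopes of $V_0$, and $V\to V_0$ uniformly. Also $V(y)=ay$ on $[0,Y_1/2]$. Hence for small $\eta$ the function $f$ is admissible and satisfies \eqref{close}, even with $3\gamma/4$ in place of $\gamma$.

Write the deadline of cluster $i$ as its value in the basic motion plus $\eta s_i$. If $\eta$ is small and all $|s_i|\le R$, the clusters fire in the same order as in b) and do not merge. By \eqref{E} and \eqref{ins}, the firing of a single neuron $j$ changes the deviations exactly by the rule \eqref{reg}. The firing of the pair does not change them. So $(s_1,\dots,s_M)$ evolves as the given register net, one round per rotation, while $s_0$ only copies $s_1$.

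\smallskip
d) \emph{The open set.} Take the configuration of the basic motion halfway between the firings of the pair and of neuron $1$. Add $\eta s_i$ to the $y$-coordinate of the single neuron $i$. Add $\eta s_0'$ and $\eta s_0''$ to those of the two members of the pair. Impose the conditions
\[
\|s-s^*\|_\infty<\kappa,\qquad -\kappa<s_0'<s_0''<\kappa,
\]
where $0<\kappa\le1/2$. They define an open set of configurations with distinct potentials. Since $\varphi_{01}=0$, the two members of the pair merge at the first spike. The turns are topical, so the registers always stay within $\kappa$ of their values on the orbit of $s^*$. Therefore c) applies at all times.

Suppose that $P_0>1$, since otherwise there is nothing to check about the period. Distinct points of a periodic orbit do not differ by a constant, so
\[
\omega=\min_{0<q<P_0}\osc(\Psi^qs^*-s^*)>0 .
\]
Take $\kappa\le\omega/8$. If $P_0$ divides $r$ but not $q$, then
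\[
\osc(\Psi^{r+q}s-\Psi^rs)\ge\omega-4\kappa\ge\omega/2 .
\]
Just after a firing of the pair, $y_i-y_j$ equals a constant plus $\eta(s_i-s_j)$. Hence such a $q$ is not the limit period.

\smallskip
e) \emph{Smoothing.} Suppose that the orbit of $s^*$ avoids the corners. For small $\kappa$, all the points at which our trajectories use $V$ lie at a distance bounded below from the corners of $V$. Continue the first and last linear pieces of $V$ beyond $[0,1]$, and convolve with a smooth even probability density of very small support. This changes $V$ only near its corners and keeps its slopes in $[0,1]$. It preserves $V(0)=0$, the bound \eqref{close} and all the trajectories of d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
By Lemma~\ref{l2}, it is enough to construct register nets with long cycles. In both constructions a register ignores every other register unless a rule is stated. Unused registers hold the value $0$.

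\smallskip
1) We use a counter on a circular tape, in the manner of \cite{EJ}. Put
\[
b=2\Bigl\lfloor\frac{\log_2N}{4}\Bigr\rfloor,\qquad q=\binom{b}{b/2},\qquad Q=q-1,\qquad L=\Bigl\lfloor\frac{M-2-2q}{b}\Bigr\rfloor .
\]
The $q$ binary words of length $b$ with exactly $b/2$ ones serve as codes for the digits $0,\dots,Q-1$ and for a marker $\#$. The counter consists of $L$ symbols and a carry $c\in\{0,1\}$. One step is
\begin{equation}\label{step}
(B_1,\dots,B_L;c)\longmapsto(B_2,\dots,B_L,B';c').
\end{equation}
Here $(B',c')=(\#,1)$ if $B_1=\#$. Otherwise the digit $B'$ and the carry $c'$ are defined by $B_1+c=B'+Qc'$.

Start with one marker, in the first place. After $L$ steps the marker is there again, and the number written in base $Q$ by $B_2,\dots,B_L$, lowest digit first, has increased by $1$ modulo $Q^{L-1}$. So the counter enters a cycle of length $LQ^{L-1}$.

We realize \eqref{step} by one round. In the order of their turns, the registers are $L$ blocks of $b$ cells for the symbols, two carry cells holding $c$ and $1-c$, and $2q$ gates. There is one gate for each pair $(B,e)$ of a symbol and a carry value. The rules are as follows.
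\begin{itemize}
\item For $l<L$, each cell of block $l$ copies the corresponding cell of block $l+1$.
\item The inputs of gate $(B,e)$ are the cells of block $1$ in which the code of $B$ has a one, and the carry cell which equals $1$ when $c=e$. The gate copies its first input and takes the minimum with each later input.
\item The inputs of a cell of block $L$, or of a carry cell, are the gates $(B,e)$ whose output $(B',c')$ has a one in that cell. There is such a gate, since all symbols and both carries occur as outputs. The cell copies its first input and takes the maximum with each later input.
\end{itemize}
A cell is changed only by later registers, so at its own turn it shows its old value. A gate is changed only by earlier registers. All codes have the same number of ones, so at its turn gate $(B,e)$ equals $1$ if $(B_1,c)=(B,e)$ and $0$ otherwise. Thus one round performs \eqref{step}.

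All register values are $0$ or $1$, so the orbit enters a cycle, of length $P_0\ge Q^{L-1}$. We have $q\le2^b\le\sqrt N$, whence $(L-1)b=N-O(\sqrt N)$. Also $Q\ge q/2\ge2^b/(2b+2)$. Therefore
\[
\log_2P_0\ge(L-1)b\,\Bigl(1-\frac{\log_2(2b+2)}{b}\Bigr)\ge N-C\,\frac{N\log\log N}{\log N}.
\]

\smallskip
2) A minimum or maximum of two equal values uses a corner, so we need another construction. Define three nondecreasing $1$-Lipschitz functions:
\[
\psi_1(u)=\max\bigl(u,\min(u+4,-2)\bigr),\qquad \psi_2(u)=\min(u,2),
\]
\[
\psi_3(u)=\max\bigl(u-2,\min(u,-2)\bigr).
\]
Their sets of corners are $\{-6,-2\}$, $\{2\}$ and $\{-2,0\}$.

Let $\alpha,\beta,c\in\{0,1\}$. Suppose that a register holding $\alpha$ is updated by three registers holding $10c$, $\beta$ and $10(1-c)$, in this order, through $\psi_1$, $\psi_2$ and $\psi_3$. Rule \eqref{reg} gives
\[
\begin{array}{c|c|c}
 & \text{arguments of }\psi_1,\ \psi_2,\ \psi_3 & \text{successive values}\\ \hline
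c=0 & \alpha,\quad \alpha-\beta,\quad \alpha-10 & \alpha,\quad \alpha,\quad \alpha\\
c=1 & \alpha-10,\quad \alpha-\beta+4,\quad \beta+2 & \alpha+4,\quad \beta+2,\quad \beta
\end{array}
\]
The register keeps $\alpha$ if $c=0$ and takes $\beta$ if $c=1$, and no corner is used. We call this a \emph{conditional copy}. With the functions $\delta\psi_i(u/\delta)$ it works at any scale $\delta>0$, all values being multiplied by $\delta$. The control must be ten times larger than the data. This suits a binary counter, where each digit is controlled only by lower digits.

Let $J=\lfloor(N-3)/6\rfloor$ and $\delta_j=10^{-j}$. The first register, $Z$, always holds $0$. It is followed, for $j=1,\dots,J$, by six registers in the order
\[
A_j,\quad \bar A_j,\quad K_j,\quad A_j',\quad \bar A_j',\quad \bar K_j .
\]
This uses $1+6J\le M$ registers. At the start of a round $A_j=\delta_j\alpha_j$ and $\bar A_j=\delta_j(1-\alpha_j)$, where $\alpha_j\in\{0,1\}$ is the $j$-th digit. The rules are as follows.
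\begin{itemize}
\item At the turn of $Z$, constant functions $\varphi$ set $K_1=1$ and $\bar K_1=0$, and set $K_j=0$ and $\bar K_j=\delta_{j-1}$ for $j\ge2$.
\item The register $A_j'$ copies $A_j$, and $\bar A_j'$ copies $\bar A_j$.
\item With $K_j$ and $\bar K_j$ as the first and third senders, four conditional copies are made at scale $\delta_j$:
\[
A_j\leftarrow\bar A_j',\qquad \bar A_j\leftarrow A_j',\qquad K_{j+1}\leftarrow A_j',\qquad \bar K_{j+1}\leftarrow\bar A_j' .
\]
The last two are omitted for $j=J$.
\end{itemize}
Put $c_1=1$ and $c_{j+1}=c_j\alpha_j$, using the digits at the start of the round. By induction on $j$, at their turns $K_j=10\delta_jc_j$ and $\bar K_j=10\delta_j(1-c_j)$. The digit $\alpha_j$ is therefore reversed exactly when $c_j=1$. This adds $1$ modulo $2^J$ to the number $\sum_j\alpha_j2^{j-1}$.

The registers $K_j,\bar K_j,A_j',\bar A_j'$ are overwritten before they are used. So after one round the orbit is periodic, with $P_0=2^J$. It never uses a corner, and Lemma~\ref{l2} gives a $C^\infty$ function $f$.
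\end{proof}

\begin{remark}
Let $\Pi(N)$ be the largest limit period over all admissible $f$ and all initial states. Theorems~\ref{th1} and~\ref{th3} give $\Pi(N)^{1/N}\to2$. For $C^\infty$ functions they place the exponential growth rate between $2^{1/6}$ and $2$, and we do not know its exact value. These are worst-case statements. The open sets constructed above are small, and we make no claim about typical initial states.
\end{remark}

\end{document}
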